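# Strong Gaussian approximation of the bin-count estimator for the Hawkes process

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we study the nonparametric Hawkes estimator of Kirchner (2017), which fits an autoregression with $p$ lags to event counts in bins of size $\Delta$. Kirchner's limit theorem concerns INAR($p$) data of fixed order. We prove a nonasymptotic theorem of Komlós–Major–Tusnády type that covers both these data and the bin counts of a multivariate Hawkes process. A single Gaussian vector approximates the entire estimator. Up to logarithms, the error in a linear functional is $s/T$ times a Sobolev norm of order $1/2$, where $s=p\Delta$ is the support and $T$ the observation time. The excitement function need only be square-integrable and subcritical, and the number of parameters may exceed the number of events. For bounded excitement and fixed support, we show that the rate is optimal up to logarithms and that the normal approximation of the whole vector breaks down at $\Delta\approx T^{-1/2}$. We also obtain explicit, asymptotically exact simultaneous confidence bands.

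Keywords: Hawkes process; integer-valued autoregression; strong approximation; Stein's method; confidence bands

## 1 Introduction

In this paper, we construct a Gaussian coupling for the bin-count estimator of the multivariate Hawkes process; see Theorem 3.3 for the main result and Theorem 4.3 for its optimality. The estimator returns a long vector of values on a grid. In practice these values are plotted, smoothed, summed and searched for peaks. Each of these uses involves their joint distribution, in a dimension that grows with the sample.

The model goes back to Hawkes (1971), and its cluster representation to Hawkes and Oakes (1974). Kirchner (2016) relates it to integer-valued autoregressive (INAR) time series. On this basis, Kirchner (2017) proposes conditional least squares on the bin counts. His Theorem 3.5 gives consistency and asymptotic normality when the data are exactly INAR($p$), the order $p$ is fixed, and the limiting design matrix is invertible. His Remark 1 transfers the normal approximation to Hawkes data heuristically. Eichler, Dahlhaus and Dueck (2017) study the same estimator and prove consistency for Hawkes data.

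We replace the limit theorem by a coupling with an explicit error, valid for both kinds of data and uniformly in $\Delta$ and $p$. For fixed support, and ignoring logarithms, one and the same Gaussian vector approximates

- all grid values with error $1/(T\Delta)$;
- all local averages of bandwidth $\tau$ with error $1/(T\tau)$;
- the cumulative excitement, the branching matrix and the baseline intensity with error $1/T$.

In each case, the error is the square of the usual standard-error rate. This is the accuracy that Komlós, Major and Tusnády (1975) obtained for the empirical distribution of an i.i.d. sample.

The paper proceeds as follows: Section 2 introduces the models and a coupling for quadratic statistics of bin counts. Section 3 states the main theorem and compares it with earlier work. Section 4 treats the bias, a matching lower bound and confidence bands. Section 5 concludes. All longer proofs are in Appendix A.

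## 2 Approximation of bin-count statistics

In this section, we fix the two data-generating models and state the coupling on which the rest of the paper is built. Throughout, $|\cdot|$ is the Euclidean or Frobenius norm, and $\|\cdot\|_q$ is the norm of $L^q(\mathbb P)$.

### 2.1 The Hawkes process and the INAR model

We consider an $\mathbb N_0^d$-valued sequence $(X_t)_{t\in\mathbb Z}$ of one of two kinds.

**(H)** $N$ is a stationary $d$-variate Hawkes process with conditional intensity $\eta+\int_{-\infty}^{u-}H(u-v)N(\mathrm dv)$. Here $\eta\in\mathbb R_{\ge0}^d$, and $H=(h_{ij})$ is nonnegative, integrable and square-integrable. We put $K:=\int_0^\infty H$ and $X_t:=N(((t-1)\Delta,t\Delta])$, where $\Delta\in(0,1]$.

**(I)** $(X_t)$ is the stationary Poisson INAR sequence, of finite or infinite order, with immigration vector $\eta$ and reproduction matrices that sum to $K$. We put $\Delta:=1$.

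In both cases, we assume that $K$ has spectral radius less than one and that $\Lambda:=(1-K)^{-1}\eta$ has positive entries. Then $\mathbb EX_t=\Delta\Lambda$. Both processes are superpositions of independent families, founded by Poisson immigrants.

We observe $X_1,\dots,X_n$ and choose a number of lags $p$. Set
$$s:=p\Delta,\qquad T:=(n-p)\Delta,\qquad L:=\log n .$$
We always assume $1\le s\le T$ and $n\ge3$. Unless indicated otherwise, $\sum_t$ runs over $p<t\le n$.

Constants $c,C>0$ depend only on the model, never on $n$, $p$ or $\Delta$. The exponent $b$ is an absolute constant. All three may change from line to line. We write
$$\xi\prec a\qquad\text{if}\qquad\mathbb P\big[|\xi|>CL^ba\big]\le Ce^{-cL^2}.$$
By a union bound, polynomially many (in $n$) such statements hold simultaneously.

### 2.2 Intuition for the coupling

The estimator is essentially a smooth function of the numbers of pairs of events at each lag. These numbers are quadratic in the Poisson process of families. One additional event creates about $s$ new pairs, however small $\Delta$ is. We may therefore hope to match each pair count, and each sum of pair counts over a range of lags, with a Gaussian variable up to about $s$ pairs.

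A bound on the Euclidean length of the coupling error cannot show this, because that length grows with $p$. We need a bound in each separate direction.

### 2.3 Coupling of quadratic Poisson functionals

Let $\mu$ be a measure on a finite set $\mathcal Z$, and let $\Pi_z\sim\mathrm{Pois}(\mu_z)$, $z\in\mathcal Z$, be independent. For $f_1$ on $\mathcal Z$ and symmetric $f_2$ on $\mathcal Z^2$, define
$$I_1(f_1):=\sum_zf_1(z)(\Pi_z-\mu_z),\qquad I_2(f_2):=\sum_{y,z}f_2(y,z)\big((\Pi_y-\mu_y)(\Pi_z-\mu_z)-1_{y=z}\Pi_z\big).$$
These variables are centered and uncorrelated, with second moments $\|f_1\|_{L^2(\mu)}^2$ and $2\|f_2\|^2_{L^2(\mu^2)}$.

**Proposition 2.1.** *Let $f_1,f_2$ take values in the unit ball of a Euclidean space, and let $F:=I_1(f_1)+I_2(f_2)$. Let $\kappa\ge1$ and an integer $\ell\ge2$ satisfy*
$$\#\mathcal Z\le e^\ell,\qquad\mu(\mathcal Z)\le e^\ell,\qquad\max_z\mu\{y:f_2(y,z)\ne0\}\le\kappa .$$
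*Then an extension of the probability space carries $G\sim\mathcal N(0,\operatorname{Cov}F)$ such that, for every vector $g$,*
$$\mathbb P\big[|\langle g,F-G\rangle|>C\kappa\ell^7|g|\big]\le Ce^{-\ell}.$$
*The constant $C$ is absolute.*

*Proof.* See Appendix A.1. ∎

The proof transports the law of $F$ along the heat flow and controls the velocity by a Stein identity. This strategy comes from Otto and Villani (2000), Ledoux, Nourdin and Peccati (2015) and Bonis (2020). Integration by parts on Poisson space enters as in Peccati, Solé, Taqqu and Utzet (2010). Where Bonis expands a difference in derivatives by Taylor's formula, we expand a derivative in differences by the Euler–Maclaurin formula. The correction terms are then centered stochastic integrals, and their size does not involve the dimension. The form of the conclusion is suggested by the vector-balancing theorem of Banaszczyk (1998).

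Put $Y_t:=X_t-\Delta\Lambda$. We index its entries by $x=(t,i)$, where $1\le t\le n$ and $1\le i\le d$.

**Corollary 2.2.** *Let*
$$V:=\sum_x\alpha_xY_x+\sum_{x,x'}\alpha_{xx'}\big(Y_xY_{x'}-\mathbb EY_xY_{x'}\big).$$
*Assume that the coefficients lie in the unit ball of a Euclidean space, and that $\alpha_{xx'}=0$ if the bins of $x$ and $x'$ are more than $p$ apart. Then:*

*(a) $\mathbb E|V|^2\le CsT$ and $|V|\prec(\mathbb E|V|^2)^{1/2}+\sqrt s$.*

*(b) There is a coupling with $G\sim\mathcal N(0,\operatorname{Cov}V)$ such that $\langle g,V-G\rangle\prec s|g|$ for every $g$.*

*Proof.* See Appendix A.2. ∎

## 3 The estimator

In this section, we recall the estimator, state the main theorem and discuss related results.

### 3.1 Least squares on the bin counts

**Definition 3.1** (Kirchner, 2017). With $Z_t:=(X_{t-1}^\top,\dots,X_{t-p}^\top,1)^\top$, the *bin-count estimator* is
$$\hat{\mathbf H}=(\hat H_1,\dots,\hat H_p,\hat\eta):=\frac1\Delta\Big(\sum_tX_tZ_t^\top\Big)\Big(\sum_tZ_tZ_t^\top\Big)^{-1}.$$
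We set it to zero if the inverse does not exist.

Let $\Gamma:=\mathbb E[Z_tZ_t^\top]$. The population version of the estimator and its residuals are
$$\mathbf H^*=(H_1^*,\dots,H_p^*,\eta^*):=\frac1\Delta\mathbb E[X_tZ_t^\top]\Gamma^{-1},\qquad u_t:=X_t-\Delta\mathbf H^*Z_t .$$
Define
$$S^2:=\frac{(\Gamma^{-1}\otimes1_{d\times d})\,W_n\,(\Gamma^{-1}\otimes1_{d\times d})}{\Delta^2(n-p)},\qquad W_n:=\frac1{n-p}\operatorname{Cov}\Big(\sum_tZ_t\otimes u_t\Big).$$
For INAR data of order at most $p$, the matrix $\mathbf H^*$ is the true parameter and the $u_t$ are martingale differences. Then $S^2$ is exactly Kirchner's sandwich matrix. For Hawkes data, we compare $\mathbf H^*$ with $(H,\eta)$ in Section 4.1.

### 3.2 Strong approximation of the estimator

For sequences $g=(g_k)_{k\in\mathbb Z}$ of matrices or vectors, we write
$$\langle g,f\rangle:=\sum_k\operatorname{tr}(g_kf_k^\top),\qquad|g|_2^2:=\langle g,g\rangle,\qquad|g|_\infty:=\sup_k|g_k|.$$
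Finite sequences are extended by zero.

**Definition 3.2.** Let $J:=\lceil\log_2(1/\Delta)\rceil$ and $(\nabla_hg)_k:=g_{k+h}-g_k$. The *discrete Sobolev norm of order $1/2$* is given by
$$\|g\|_*^2:=\Delta|g|_2^2+\sum_{j=0}^{J-1}2^{-j}|\nabla_{2^j}g|_2^2 .$$

Note that $J\le CL$. Let $\operatorname{var}(g):=\sum_k|g_{k+1}-g_k|$. Since $|\nabla_hg|_2^2$ is at most $4|g|_2^2$ and at most $2h|g|_\infty\operatorname{var}(g)$, we have
$$\|g\|_*\le3|g|_2,\qquad\|g\|_*^2\le\Delta|g|_2^2+2J|g|_\infty\operatorname{var}(g).\tag{1}$$

**Theorem 3.3.** *Assume (H) or (I). Then $\Gamma$ is invertible. Moreover, there are $C$ and $b$ such that the following holds whenever $T\ge CsL^b$. An extension of the probability space carries $\mathbf G=(G_1,\dots,G_p,G_\eta)$ with $\operatorname{vec}\mathbf G\sim\mathcal N(0,S^2)$ such that, for every sequence $g=(g_1,\dots,g_p)$ of $d\times d$ matrices,*
$$\Delta\sum_{k=1}^p\operatorname{tr}\Big(g_k^\top\big(\hat H_k-H_k^*-G_k\big)\Big)\prec\frac sT\,\|g\|_* ,\qquad\qquad\hat\eta-\eta^*-G_\eta\prec\frac{s^{3/2}}T .$$
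*Neither $\mathbf G$ nor the constants depend on $g$.*

*Proof.* We apply Corollary 2.2 to the linear part of the estimator, in the norm dual to $\|\cdot\|_*$, and bound the nonlinear part in the same norm; see Appendix A.3. ∎

Taking indicator sequences and using (1), we obtain the rates announced in the introduction.

**Corollary 3.4.** *Under the coupling of Theorem 3.3, simultaneously for all intervals $\mathcal B\subset\{1,\dots,p\}$,*
$$\Delta\sum_{k\in\mathcal B}\big(\hat H_k-H_k^*-G_k\big)\prec\frac sT\sqrt{1+\Delta\,\#\mathcal B}.$$
*In particular, $\max_k|\hat H_k-H_k^*-G_k|\prec s/(T\Delta)$.*

**Remark 1.** For INAR($p$) data with fixed $p$, we get $\hat{\mathbf H}-\mathbf H^*-\mathbf G\prec1/n$. This contains Theorem 3.5 of Kirchner (2017), adds a rate, and removes the invertibility assumption. His irreducibility condition is our assumption that $\Lambda$ has positive entries. For growing order, the maximal error over all reproduction coefficients is $o_{\mathbb P}(n^{-1/2})$ as long as $p^2L^b=o(n)$.

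**Remark 2.** For given $s$ and $T$, the hypothesis of Theorem 3.3 involves $\Delta$ only through $L$. Thus $\Delta=T^{-a}$ is admissible for every $a>0$. Kirchner recommends taking very small bins and smoothing afterwards. Corollary 3.4 supports this advice: averages of bandwidth $\tau\le1$ are Gaussian up to $s/(T\tau)$ times logarithms, at all locations and bandwidths at once.

### 3.3 Earlier results

*Results on the same estimator.* Besides Kirchner (2017), the closest work is Eichler, Dahlhaus and Dueck (2017). They prove consistency for Lipschitz excitement when $s\to\infty$, $s\Delta\to0$ and $p^2/T\to0$, and they leave the limit distribution open. Wang, Duan and He (2024) state an approximate normality result, without an error bound, for univariate INAR($\infty$) data. For linear autoregressions of growing order with i.i.d. innovations, Lewis and Reinsel (1985) treat single contrasts, and Jirak (2012) treats the maximal deviation of Yule–Walker estimates.

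*Other Hawkes estimators.* Hansen, Reynaud-Bouret and Rivoirard (2015) prove oracle inequalities for penalized least squares. Poignard and Potiron (2026) prove a central limit theorem for least squares in a parametric model. For excitement with known bounded support, Duverger and Rousseau (2026) prove a convolution theorem and a Bernstein–von Mises theorem for a fixed smooth functional. Their results address efficiency, which we do not claim. Theorem 3.3 treats smooth and local functionals jointly, with a rate, and allows unbounded support.

*General couplings.* Zhai (2018) and Bonis (2020) bound the Euclidean coupling error for sums of independent vectors. For such sums, Ruan (2026) constructs one coupling that controls all projections onto sets of eigencoordinates. Cattaneo, Masini and Underwood (2026) develop higher-order versions of Yurinskii's coupling. Our statistics are quadratic in dependent data, and their dimension may be any power of $T$. We know of no earlier strong approximation for a nonparametric Hawkes estimator.

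## 4 Refinements

In this section, we assume (H) with bounded $H$. We examine the roles of $s$ and $\Delta$ and derive confidence bands.

### 4.1 Choice of support

Let $\operatorname{tri}(x):=(1-|x|)_+$, and define
$$\bar H_k:=\frac1\Delta\int H(v)\operatorname{tri}(v/\Delta-k)\,\mathrm dv,\qquad\varepsilon(s):=\sup_{v\ge s-1}|H(v)| .$$
Thus $\bar H_k$ is an average of $H$ over the two bins adjacent to $k\Delta$. For Lipschitz $H$, it equals $H(k\Delta)+O(\Delta)$.

**Proposition 4.1.** *If $H$ has bounded variation, then $\max_{k\le p}|H_k^*-\bar H_k|\le C\sqrt s\,(\Delta+\varepsilon(s))$.*

*Proof.* See Appendix A.4. ∎

For small bins and light tails, the bias is absorbed by the coupling error.

**Corollary 4.2.** *Let $H$ have bounded variation and decay exponentially. Let $s\asymp(\log T)^2$ and $T^{-a}\le\Delta\le1/T$ for a fixed $a\geq1$. Then, with constants depending also on these choices,*
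$$\sup_{x\ge0}\Big|\Delta\sum_{k\le p\wedge(x/\Delta)}(\hat H_k-G_k)-\int_0^xH(v)\,\mathrm dv\Big|\prec\frac1T,\qquad\hat\eta-\eta-G_\eta\prec\frac1T .$$

*Proof.* Since $H$ is bounded, $\Delta\sum_{1\le k\le x/\Delta}\bar H_k=\int_0^xH+O(\Delta)$. Both $\varepsilon(s)$ and $\int_s^\infty|H|$ are $O(1/T)$. Also, $\eta^*-\eta=(K-\Delta\sum_kH_k^*)\Lambda$. Now combine Proposition 4.1 with Theorem 3.3 and Corollary 3.4. ∎

### 4.2 Choice of bin size

The error $1/(T\Delta)$ per grid value cannot be avoided.

**Theorem 4.3.** *Let $T\Delta\ge1$ and $s\Delta L\to0$. For every $\epsilon>0$ there is $c_0>0$ such that, eventually, every coupling of the data with $\operatorname{vec}\mathbf G\sim\mathcal N(0,S^2)$ satisfies*
$$\mathbb P\bigg[\Big(\frac1p\sum_{k=1}^p|\hat H_k-H_k^*-G_k|^2\Big)^{1/2}\le\frac{c_0}{T\Delta}\bigg]\le\epsilon .$$

*Proof.* The estimator takes too few values to lie closer to a Gaussian vector. This is a counting version of the lattice argument of Zhai (2018); see Appendix A.6. ∎

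Now fix $s$, and let $\Delta\ge1/T$ and $\Delta L\to0$. Consider the Euclidean distance between the standardized vector $\sqrt{T\Delta}\,(\hat H_k-H_k^*)_{k\le p}$ and its Gaussian counterpart. By Corollary 3.4 and Theorem 4.3, the best attainable order of this distance lies between
$$(T\Delta^2)^{-1/2}\qquad\text{and}\qquad L^b(T\Delta^2)^{-1/2}.$$
In this sense, the normal approximation of the whole vector holds if $T\Delta^2/L^{2b}\to\infty$, and it fails if $T\Delta^2$ stays bounded. The maximal standardized error over the grid still tends to zero under the much weaker condition $T\Delta/L^{2b}\to\infty$.

### 4.3 Simultaneous confidence bands

Let $r$ divide $p$, and cut $\{1,\dots,p\}$ into consecutive blocks of $r$ lags. The bandwidth is $\tau:=r\Delta$, and $r=1$ gives the unsmoothed estimator. A *cell* $\alpha=(i,j,\mathcal B)$ consists of two components and a block. There are $M:=d^2p/r$ cells.

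Let $\hat H_\alpha$ and $H_\alpha^*$ be the averages of $(\hat H_k)_{ij}$ and $(H_k^*)_{ij}$ over $k\in\mathcal B$. Define
$$P_\alpha:=\sum_{k\in\mathcal B}\sum_tX_{t,i}X_{t-k,j},\qquad\widehat{\mathrm{se}}_\alpha:=\frac{\sqrt{P_\alpha}}{\tau\sum_tX_{t,j}} .$$

**Theorem 4.4.** *There is $b$ such that, if $L^b\big(s^2/(T\tau)+s\tau\big)\to0$, then*
$$\sup_{x\ge0}\Big|\mathbb P\big[\,|\hat H_\alpha-H_\alpha^*|\le x\,\widehat{\mathrm{se}}_\alpha\text{ for all }\alpha\,\big]-(2\Phi(x)-1)^M\Big|\to0,$$
*where $\Phi$ is the standard normal distribution function.*

*Proof.* See Appendix A.7. ∎

Computing these bands requires only pair counts and a normal quantile.

The proof also shows that $H_\alpha^*$ may be replaced by any target within $o((T\tau L)^{-1/2})$ of it. By Proposition 4.1, the block averages of $\bar H_k$ qualify if $H$ has bounded variation and $T\tau sL(\Delta+\varepsilon(s))^2\to0$. If in addition $H$ is Lipschitz and $T\tau^3L\to0$, the bands have asymptotically exact coverage for $H$ itself on $[0,s]$.

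## 5 Conclusion

The bin-count estimator admits one Gaussian approximation that is accurate at every resolution, from single bins to the branching matrix. For fixed support, its dependence on $T$ and $\Delta$ is optimal up to logarithms.

We have not optimized the powers of $L$, and we do not claim that the dependence on $s$ is optimal. For very slowly decaying excitement, the coupling remains valid, but the cut-off bias may dominate. The inference then concerns the best linear predictor $\mathbf H^*$ for the chosen support.

## A Proofs

### A.1 Proof of Proposition 2.1

The notation of this subsection is local, and its constants are absolute. Write $y\sim z$ if $f_2(y,z)\ne0$. Put
$$\Sigma:=\operatorname{Cov}F,\qquad\sigma(a):=\langle a,\Sigma a\rangle^{1/2},\qquad\nu(a):=\sigma(a)+\sqrt\kappa\,|a| .$$
For functions $P$ and $v_z$ of $\Pi$ with polynomial growth, define
$$D_zP:=P(\Pi+e_z)-P(\Pi),\qquad\delta(v):=\sum_z\big(\Pi_zv_z(\Pi-e_z)-\mu_zv_z(\Pi)\big).$$
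The Poisson identity $\mathbb E[\Pi_zP(\Pi)]=\mu_z\mathbb EP(\Pi+e_z)$ and a direct calculation give
$$\mathbb E[P\delta(v)]=\mathbb E\int v_zD_zP\,\mu(\mathrm dz),\qquad D_y\delta(v)=v_y+\delta(D_yv).\tag{2}$$
In particular, $\mathbb E\delta(v)=0$.

For a vector $a$, let $\varphi_i:=\langle a,f_i\rangle$ and $u_z:=\varphi_1(z)+I_1(\varphi_2(z,\cdot))$. Then
$$\langle a,F\rangle=\delta(u),\qquad D_zF=f_1(z)+2I_1(f_2(z,\cdot)),$$
$$\int\|u_z\|_2^2\,\mu(\mathrm dz)\le\sigma(a)^2,\qquad\|u_z\|_2\le2\sqrt\kappa\,|a| .$$

**Step 1: moments of polynomials.** Let $P$ be a polynomial in $\Pi$ with values in a Euclidean space, and let $q\ge2$. We claim that
$$\|P-\mathbb EP\|_q\le Cq\,(A_1+A_2),\tag{3}$$
where
$$A_1:=\Big\|\Big(\int|D_zP|^2\mu(\mathrm dz)\Big)^{1/2}\Big\|_q,\qquad A_2:=\Big(\int\|D_zP\|_q^q\,\mu(\mathrm dz)\Big)^{1/q}.$$

Realize $\Pi$ as the value at time one of independent Poisson processes with filtration $(\mathcal F_t)$. The martingale $\mathbb E[P|\mathcal F_t]-\mathbb EP$ is purely discontinuous. It jumps by $\mathbb E[D_zP|\mathcal F_{t-}]$ when process $z$ jumps. By Taylor's formula, distinguishing whether $|y|\le|x|/q$ or not,
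$$|x+y|^q-|x|^q-q|x|^{q-2}\langle x,y\rangle\le2q^2|x|^{q-2}|y|^2+(q+1)^q|y|^q .$$
Apply Itô's formula, followed by the inequalities of Hölder, Doob, Minkowski and Jensen. For $A_0:=\|P-\mathbb EP\|_q$, this yields
$$A_0^q\le2eq^2A_0^{q-2}A_1^2+(q+1)^qA_2^q,$$
which implies (3). One consequence is $\|D_zF\|_q\le Cq\sqrt\kappa$.

Next, consider the kernels $(z_1,\dots,z_j)\mapsto\mathbb ED_{z_1}\cdots D_{z_j}P$ for $j\ge1$. Freeze any subset of the variables, possibly none or all, at arbitrary values. Take the $L^2(\mu)$-norm in the remaining variables. Let $[P]$ be the largest number obtained in this way. Then
$$\|P-\mathbb EP\|_\ell\le(C\ell)^k[P]\qquad\text{if }\deg P\le k.\tag{4}$$

This follows from (3) by induction on $k$. Indeed, $\mu(\mathcal Z)^{1/\ell}\le e$. The polynomials $D_zP$ and the $L^2(\mu)$-valued polynomial $(D_zP)_z$ have degree at most $k-1$. Their means and their brackets $[\,\cdot\,]$ are bounded by $[P]$. Bounds of this form go back to Giné, Latała and Zinn (2000) and Kim and Vu (2000). In particular,
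$$\|\langle a,F\rangle\|_\ell\le C\ell^2\nu(a),\qquad\|F\|_\ell\le C\ell^2\big(\|F\|_2+\sqrt\kappa\big).\tag{5}$$

**Step 2: an identity for the score.** Let $\xi,\xi'$ be standard Gaussian vectors, independent of each other and of $\Pi$. Put $F_t:=F+\sqrt t\,\xi$ and $\zeta:=\xi+\mathrm i\xi'$, and extend $\langle\cdot,\cdot\rangle$ bilinearly.

Let $\beta_r$ be the $r$-th Bernoulli polynomial divided by $r!$, so that $|\beta_r|\le1$ on $[0,1]$. With $k:=3\ell$, the Euler–Maclaurin formula reads
$$h'(0)=\sum_{r=0}^k\beta_r(0)\big(h^{(r)}(1)-h^{(r)}(0)\big)-\int_0^1\beta_k(1-x)h^{(k+1)}(x)\,\mathrm dx .$$
Apply it to $h(x):=\phi(F_t+xD_zF)$, where $\phi\in C_c^\infty$. Here
$$h^{(r)}(1)-h^{(r)}(0)=\big\langle(D_zF)^{\otimes r},D_z[\nabla^r\phi(F_t)]\big\rangle .$$

Multiply by $u_z$, integrate with respect to $\mu$, take expectations and use (2). Then remove the derivatives from $\phi$ by Gaussian integration by parts: for a tensor $Q$ that depends only on $\Pi$,
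$$\mathbb E\langle Q,\nabla^r\phi(F_t)\rangle=t^{-r/2}\,\mathbb E\big[\phi(F_t)\langle Q,\zeta^{\otimes r}\rangle\big].$$
In the integral term, shift $\xi$ instead. By (2), we also have $\mathbb E\int u_zD_zF\,\mu(\mathrm dz)=\Sigma a$. We arrive at
$$\mathbb E\langle\Sigma a,\nabla\phi(F_t)\rangle=\mathbb E\big[\phi(F_t)\big(\langle a,F\rangle+R_t(a)+R_t'(a)\big)\big].\tag{6}$$
Here, with $w_z:=\langle D_zF,\zeta\rangle$,
$$R_t(a):=\operatorname{Re}\Big\{\sum_{r=1}^k\beta_r(0)\,t^{-r/2}\delta(uw^r)-t^{-1/2}\Big(\int u_zw_z\,\mu(\mathrm dz)-\langle\Sigma a,\zeta\rangle\Big)\Big\},$$
$$R_t'(a):=-\int u_z\int_0^1\beta_k(1-x)\,\partial_x^{k+1}\exp\Big(\frac{x\langle D_zF,\xi\rangle}{\sqrt t}-\frac{x^2|D_zF|^2}{2t}\Big)\mathrm dx\,\mu(\mathrm dz).$$

Let $\psi_t$ be the gradient of the log-density of $F_t$. The left side of (6) equals $-\mathbb E[\phi(F_t)\langle\Sigma a,\psi_t(F_t)\rangle]$. Moreover, $-t\psi_t(F_t)=F_t-\mathbb E[F|F_t]$. Adding the two resulting identities gives
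$$-\langle(\Sigma+t)a,\psi_t(F_t)\rangle-\langle a,F_t\rangle=\mathbb E\big[R_t(a)+R_t'(a)\,\big|\,F_t\big].\tag{7}$$

**Step 3: size of the remainders.** Condition on $\zeta$. Let $\Xi$ be the maximum of all $|\langle f_1(z),\zeta\rangle|$ and all $2|\langle f_2(y,z),\zeta\rangle|$. Both $u_z$ and $w_z$ are affine in $\Pi$, with
$$D_yu_z=\varphi_2(y,z),\qquad|D_yw_z|\le\Xi\,1_{y\sim z}.$$
By (3), $\|w_z\|_{2r}\le Cr\Xi\sqrt\kappa$.

Let $1\le r\le k$ and $v_z:=u_zw_z^r$. We expand $D_{y_1}\cdots D_{y_j}v_z$. In each term, every one of the $r+1$ factors is either kept or replaced by its increment in one of $y_1,\dots,y_j$, and each of these $j$ variables is used at least once. Hence the expression vanishes for $j>r+1$, and otherwise it has at most $(r+2)^{r+1}$ terms. The factor $u_z$ can be kept only if $j\le r$. By Hölder's inequality,
$$|\mathbb ED_{y_1}\cdots D_{y_j}v_z|\le(Cr^2\Xi\sqrt\kappa)^r\Big(1_{j\le r}\|u_z\|_2+\sum_{l=1}^j|\varphi_2(y_l,z)|\Big)\prod_{l=1}^j1_{y_l\sim z}.$$

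Consider the product of the last two factors. Its $L^2$-norm in all of $z,y_1,\dots,y_j$ is at most $(r+2)\kappa^{r/2}\sigma(a)$. If at least one variable is frozen, the others range over a set of measure at most $\kappa^j$. The norm is then at most $(r+3)\kappa^{(r+1)/2}|a|$.

By (2), each kernel of $\delta(v)$ is a sum of at most $r+2$ kernels of the above form. Therefore
$$[\delta(uw^r)]\le(Cr^2\Xi\kappa)^r\nu(a),\qquad\deg\delta(uw^r)\le r+2 .$$

For the remaining part of $R_t(a)$, we use the sharper bounds
$$|\mathbb ED_y(u_zw_z)|\le2\Xi\big(|\varphi_1(z)|+|\varphi_2(y,z)|\big)1_{y\sim z},$$
$$|D_yD_{y'}(u_zw_z)|\le\Xi\big(|\varphi_2(y,z)|+|\varphi_2(y',z)|\big)1_{y\sim z}1_{y'\sim z}.$$
With $z$ free, and with $y,y'$ free or frozen, these kernels have $L^2$-norm at most $C\Xi\sqrt\kappa\,\nu(a)$. By the Cauchy–Schwarz inequality, integrating over $z$ costs a further factor $\sqrt\kappa$. Thus
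$$\Big[\int u_zw_z\,\mu(\mathrm dz)\Big]\le C\Xi\kappa\,\nu(a).$$

Now apply (4) and integrate over $\zeta$. The variable $\Xi$ is a maximum of moduli of at most $2e^{2\ell}$ Gaussian variables of bounded variance. So $\|\Xi\|_{r\ell}\le C\sqrt{r\ell}\le C\ell$, and
$$\|\delta(uw^r)\|_\ell\le\ell^2(C_1\ell^4\kappa)^r\nu(a)$$
for a large absolute constant $C_1$. Set $t_0:=(2C_1\ell^4\kappa)^2$. Summing the geometric series gives
$$\|R_t(a)\|_\ell\le C\ell^6\kappa\,t^{-1/2}\nu(a),\qquad t\ge t_0.\tag{8}$$

The exponential in $R_t'(a)$ is a Gaussian likelihood ratio. Given $\Pi$, its derivative of order $k+1$ has $L^1$-norm at most $\sqrt{(k+1)!}\,(|D_zF|/\sqrt t)^{k+1}$, because $\sqrt{(k+1)!}$ is the $L^2$-norm of the corresponding Hermite polynomial. Hence, for $t\ge t_0$ and $C_1$ large enough,
$$\mathbb E|R_t'(a)|\le2e^\ell\sqrt\kappa\,|a|\big(Ck^{3/2}\sqrt{\kappa/t}\big)^{k+1}\le2e^{-2\ell}\sqrt\kappa\,|a|.\tag{9}$$

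**Step 4: the coupling.** Put $t_1:=t_0e^{4\ell}$. By the heat equation, the laws of $F_t$, $t_0\le t\le t_1$, solve the continuity equation with velocity $-\psi_t/2$. This velocity is square-integrable, since $\psi_t(F_t)=-\mathbb E[\xi|F_t]/\sqrt t$.

The superposition principle (Ambrosio, Gigli and Savaré, 2008, Theorem 8.2.1) states that every weakly continuous solution of a continuity equation with square-integrable velocity is the family of marginals of a random absolutely continuous integral curve of that velocity. We thus obtain a path $(y_t)$ with
$$y_t\overset{\mathrm d}=F_t,\qquad\dot y_t=-\tfrac12\psi_t(y_t).$$
Gluing by conditional distributions, we may assume that $y_{t_0}=F+\sqrt{t_0}\,\xi$ and $y_{t_1}=\tilde F+\sqrt{t_1}\,\tilde\xi$, where $(\tilde F,\tilde\xi)\overset{\mathrm d}=(F,\xi)$. Define $G:=\Sigma^{1/2}\tilde\xi$. This construction does not involve $g$.

Let $\Omega_t:=\Sigma^{1/2}(\Sigma+t)^{-1/2}$ and $a_t:=\Sigma^{1/2}(\Sigma+t)^{-3/2}g$. By spectral calculus, $|a_t|\le|g|/t$ and $\nu(a_t)\le2|g|/\sqrt t$ for $t\ge t_0$. By (7),
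$$\frac{\mathrm d}{\mathrm dt}\langle g,\Omega_ty_t\rangle=\frac12\,\mathbb E\big[R_t(a_t)+R_t'(a_t)\,\big|\,F_t=y_t\big].$$
Use (8), (9), the inequalities of Jensen and Minkowski, and $\int_{t_0}^{t_1}\mathrm dt/t=4\ell$. It follows that $\langle g,\Omega_{t_1}y_{t_1}-\Omega_{t_0}y_{t_0}\rangle$ is a sum of two terms. The first has $L^\ell$-norm at most $C\kappa\ell^7|g|$. The second has $L^1$-norm at most $C\ell e^{-2\ell}\sqrt\kappa\,|g|$.

At the lower endpoint, $\nu((1-\Omega_{t_0})g)\le2\sqrt{t_0}\,|g|$. So (5) gives
$$\|\langle g,F-\Omega_{t_0}y_{t_0}\rangle\|_\ell\le C\ell^2\sqrt{t_0}\,|g|\le C\kappa\ell^6|g| .$$
At the upper endpoint, $\|\Sigma\|\le3\kappa e^\ell$, and spectral calculus gives
$$\mathbb E\langle g,\Omega_{t_1}y_{t_1}-G\rangle^2\le2\|\Sigma\|^2|g|^2/t_1\le18e^{-2\ell}|g|^2 .$$
Markov's inequality, applied to each of the four terms, finishes the proof. ∎

### A.2 Proof of Corollary 2.2

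**Families.** The genealogy of a family is a subcritical multitype Galton–Watson tree with Poisson offspring. Its size $\chi$ therefore satisfies $\mathbb Ee^{c\chi}<\infty$; see Hansen, Reynaud-Bouret and Rivoirard (2015, Lemma 1).

Record a family by its vector $z=(z_x)\in\mathbb N_0^{nd}$ of observed counts, and write $|z|_1:=\sum_xz_x$. The numbers $\Pi_z$ of families with record $z\ne0$ are independent Poisson variables, with means $\mu_z$, and $Y_x=\sum_zz_x(\Pi_z-\mu_z)$.

Immigrants arrive at rate at most $C\Delta$ per bin. At most $r\chi$ translates of a family by whole bins meet a given set of $r$ bins. Hence
$$\mu\{z\text{ meets a given set of }r\text{ bins}\}\le C\Delta r,\qquad\mu\{|z|_1>x\}\le CTe^{-cx}.\tag{10}$$

**Covariances.** Write
$$\gamma_k:=\Delta^{-1}\operatorname{Cov}(X_t,X_{t-k})=1_{k=0}\operatorname{diag}\Lambda+\rho_k .$$
Then $\Delta(\rho_k)_{ij}$ is the expected number of ordered pairs of distinct members of one family, of types $i$ and $j$, in bins $t$ and $t-k$. We claim that
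$$\sum_k|\rho_k|\le C,\qquad|\rho|_2\le C\sqrt\Delta,\qquad c|f|_2^2\le\langle f*\gamma,f\rangle\le C|f|_2^2\tag{11}$$
for every finite sequence $f$ of row vectors or matrices. The first bound follows from $\mathbb E\chi^2<\infty$. It implies the last upper bound, and under (I) it also implies the second bound.

Under (H), condition on the genealogy. The delays along the edges are independent, with densities $h_{ij}/K_{ij}$. The time difference of two distinct members is a nonempty signed sum of delays. So its density has $L^2$-norm at most $C$. Consequently, the covariance density $\varrho$ of $N$ lies in $L^1\cap L^2$, and
$$\rho_k=\int\varrho(v)\operatorname{tri}(v/\Delta-k)\,\mathrm dv .\tag{12}$$
The Cauchy–Schwarz inequality gives the second bound in (11). If $H$ is bounded, the same argument shows that $\varrho$ is bounded and $|\rho|_\infty\le C\Delta$.

By Hawkes (1971), the spectral density of $N$ is
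$$(2\pi)^{-1}\big(1-\mathcal FH\big)^{-1}\operatorname{diag}\Lambda\,\big(1-(\mathcal FH)^*\big)^{-1},$$
where $\mathcal FH$ is the Fourier transform of $H$. It is bounded below by a positive constant, because $\mathcal FH$ is bounded. Applied to step functions, this yields $\operatorname{Var}(\sum_kf_kX_{-k})\ge c\Delta|f|_2^2$, which is the lower bound in (11).

Under (I), the components of $X_t$ are independent Poisson variables given the past. The innovations are therefore white noise with covariance $\operatorname{diag}\Lambda$. The same spectral formula holds, with the Fourier series of the reproduction matrices in place of $\mathcal FH$. This proves (11).

**Reduction to Proposition 2.1.** We may take $\alpha_{xx'}$ symmetric. Then $V=I_1(f_1)+I_2(f_2)$, with
$$f_2(z,z'):=\sum_{x,x'}\alpha_{xx'}z_xz'_{x'},\qquad f_1(z):=\sum_x\alpha_xz_x+f_2(z,z).$$
By (10), $\|f_1\|^2_{L^2(\mu)}\le CT$. The matrix $\int zz^\top\mu(\mathrm dz)$ is the covariance of $(Y_x)$, which is at most $C\Delta$ by (11). Hence
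$$\|f_2\|^2_{L^2(\mu^2)}\le C\Delta^2\sum_{x,x'}|\alpha_{xx'}|^2\le C\Delta^2np\le CsT .$$
This proves $\mathbb E|V|^2\le CsT$.

Restrict both kernels to $\mathcal Z:=\{z:1\le|z|_1\le L^2\}$, and call the resulting vector $V'$. The difference $V-V'$ is uncorrelated with $V'$. By (10), $\mathbb E|V-V'|^2\le Ce^{-cL^2}$.

On $\mathcal Z$, the kernels are bounded by $2L^4$, and $\#\mathcal Z\le(nd+1)^{L^2}$. If $f_2(z,z')\ne0$, then $z'$ meets a set of at most $(2p+1)L^2$ bins determined by $z$. So Proposition 2.1 applies to $V'/(2L^4)$, with $\kappa=CsL^2$ and $\ell=\lceil CL^3\rceil$.

Now (5) gives the rest of (a). For (b), add to the Gaussian partner of $V'$ an independent centered Gaussian vector with the covariance of $V-V'$. ∎

### A.3 Proof of Theorem 3.3

Block matrices act on sequences from the right. For a sequence $v$ on $\{1,\dots,p\}$, let $\|v\|_\circ$ be the supremum of $\langle g,v\rangle$ over all $g$ on $\{1,\dots,p\}$ with $\|g\|_*\le1$. This is a Euclidean norm, and $\|v\|_\circ\le\Delta^{-1/2}|v|_2$. A symmetric matrix has the same operator norm for $\|\cdot\|_*$ as for $\|\cdot\|_\circ$. We denote this norm by $\|\cdot\|_{\mathrm{op}}$.

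**Step 1: properties of the norm.** Consider the averages of $g$ over $2^j$ and over $2^{j+1}$ consecutive indices starting at $k$. They differ by at most $2^{-j/2}|\nabla_{2^j}g|_2$. The average over $2^J$ indices has norm at most $\sqrt\Delta|g|_2$. Telescoping gives
$$|g|_\infty\le\sqrt{J+1}\,\|g\|_* .\tag{13}$$

For an interval $\mathcal B$, we have $|\nabla_h(1_{\mathcal B}g)|_2\le|\nabla_hg|_2+\sqrt{2h}\,|g|_\infty$. So restriction to an interval has norm at most $C(J+1)$.

Convolution commutes with $\nabla_h$. By Parseval's identity, its norm is at most the supremum of the Fourier series of its kernel.

**Step 2: the population design.** Let $R:=(\gamma_{l-k})_{k,l=1}^p$. By (11), $R\ge c$. Since $\Delta R$ is the covariance matrix of the nonconstant part of $Z_t$, the matrix $\Gamma$ is invertible.

Let $f:=gR^{-1}$. On $\{1,\dots,p\}$, we have $f\operatorname{diag}\Lambda=g-f*\rho$. With (11), this gives
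$$|f|_2\le C|g|_2,\qquad|f|_\infty\le C\big(|g|_\infty+\sqrt\Delta\,|g|_2\big).\tag{14}$$

The sequence $e:=f*\gamma-g$ vanishes on $\{1,\dots,p\}$ and equals $f*\rho$ elsewhere. So $|e|_\infty\le C\sqrt\Delta|g|_2\le C\|g\|_*$. On the support of $\nabla_hf$, the sequence $\nabla_he$ has at most $2h$ nonzero terms. By (11),
$$c|\nabla_hf|_2^2\le\langle\nabla_hg+\nabla_he,\nabla_hf\rangle\le\big(|\nabla_hg|_2+C\sqrt h\,\|g\|_*\big)|\nabla_hf|_2 .$$
Summing over $h=2^j$ as in Definition 3.2 yields
$$\|R^{-1}\|_{\mathrm{op}}\le C\sqrt{J+1}.\tag{15}$$

Put $A_k:=\Delta H_k^*$. The population normal equations read $AR=(\rho_1,\dots,\rho_p)$. Hence
$$|A|_2\le C\sqrt\Delta,\qquad\sum_k|A_k|\le C\sqrt s .$$
With $w_0:=1_{d\times d}$ and $w_k:=-A_k$, the residuals are $u_t=\sum_{k=0}^pw_kY_{t-k}$.

**Step 3: the empirical design.** For $0\le k,l\le p$, let
$$\mathcal M_{kl}:=\sum_t\big(Y_{t-k}Y_{t-l}^\top-\mathbb EY_{t-k}Y_{t-l}^\top\big).$$
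We show that, on sequences supported in $\{0,\dots,p\}$,
$$\|\mathcal M\|_{\mathrm{op}}\prec\sqrt{sT}.\tag{16}$$

Replace $Y$ by zero outside $\{1,\dots,n\}$, and first extend the sum to all $t\in\mathbb Z$. The resulting block Toeplitz matrix acts as a convolution followed by a restriction. Its kernel consists of the centered lagged products at lags $-p,\dots,p$. At each frequency, Corollary 2.2(a) shows that the Fourier series of this kernel is $\prec\sqrt{sT}$. By Bernstein's inequality, a trigonometric polynomial of degree $p$ is bounded by twice its maximum over a grid of $O(p)$ points. So the bound is uniform in the frequency, and Step 1 applies.

It remains to subtract the terms with $t\le p$ and $t>n$. Let $y:=Y1_{\{1,\dots,p\}}$. Before centering, the terms with $t\le p$ define the map
$$g\mapsto\Big(\sum_{t\le p}(g*y)_t\,y_{t-l}^\top\Big)_{0\le l\le p}.$$
This is a composition of two convolutions and two restrictions. The Fourier series of $y$ has second moment at most $Cs$, by (11). So its supremum is $\prec\sqrt s$, by Corollary 2.2(a) and the same grid argument. The map therefore has norm $\prec s$.

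Its expectation has norm at most $CL^bs$, because the second moment of the norm is polynomial in $n$. The terms with $t>n$ are treated in the same way. Since $s\le\sqrt{sT}$, this proves (16).

Next, let $m_k:=\sum_tY_{t-k}$, and let $m$ be the column that stacks $m_1,\dots,m_p$. Corollary 2.2(a) gives $\max_{0\le k\le p}|m_k|\prec\sqrt T$. The increments $m_{k+1}-m_k$ involve only the first and last $p$ bins, whose total count is $\prec s$. Thus $\operatorname{var}(m)\prec\sqrt T+s$. With $U:=\sum_tu_t=\sum_{k=0}^pw_km_k$, and using (1), we get
$$\|m^\top\|_*\prec\sqrt{sT},\qquad\|m^\top\|_\circ\prec\sqrt{sT}/\Delta,\qquad U\prec\sqrt{sT}.\tag{17}$$

The empirically centered design matrix, divided by $T$, equals $R+\mathcal E$, where
$$\mathcal E:=T^{-1}(\mathcal M_{kl})_{k,l=1}^p-\Delta T^{-2}mm^\top .$$
By (16) and (17), $\|\mathcal E\|_{\mathrm{op}}\prec\sqrt{s/T}$.

**Step 4: linearization.** For $1\le k\le p$, define
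$$\Theta_k:=T\Delta(\hat H_k-H_k^*),\qquad\Psi_k:=\sum_tu_tY_{t-k}^\top,\qquad F:=\Psi R^{-1}.$$
Since $\mathbb E\Psi=0$, we have $\langle g,\Psi\rangle=\langle g\mathcal M,w\rangle$. By (13) and $|A|_2\le C\sqrt\Delta$, every sequence $f$ satisfies $|\langle f,w\rangle|\le C\sqrt{J+1}\,\|f\|_*$. So (15) and (16) give $\|F\|_\circ\prec\sqrt{sT}$.

Choose the constants in the hypothesis $T\ge CsL^b$ large enough. Then $\|\mathcal E\|_{\mathrm{op}}\|R^{-1}\|_{\mathrm{op}}\le1/2$ outside an event of probability at most $Ce^{-cL^2}$. In that case the design is invertible, and the normal equations give
$$\Theta=F-\frac\Delta T\,Um^\top R^{-1}-\Theta\mathcal ER^{-1},\qquad T(\hat\eta-\eta^*)=U-\sum_k\Theta_k\Lambda-\frac{\Theta m}T .$$
By (15) and (17), the middle term of the first equation has $\|\cdot\|_\circ$-norm $\prec s$. Absorbing the last term shows that $\|\Theta\|_\circ\prec\sqrt{sT}$. Substituting this back yields
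$$\|\Theta-F\|_\circ\prec s,\qquad\Theta m/T\prec s.\tag{18}$$

**Step 5: coupling.** Let $f:=gR^{-1}$. Then $\langle g,F\rangle=\langle f,\Psi\rangle$ is a centered quadratic form in $Y$. Its coefficient matrix for the pair $(Y_{t_1},Y_{t_2})$ is
$$\sum_tw_{t-t_1}^\top f_{t-t_2}.\tag{19}$$
This vanishes for $|t_1-t_2|>p$. By (13) and (14), its norm is at most
$$|f|_\infty+|A|_2|f|_2\le C\sqrt{J+1}\,\|g\|_* .$$
So the coefficients of $F$ have $\|\cdot\|_\circ$-norm at most $C\sqrt{J+1}$. The coefficients of the linear form $U/\sqrt s$ are bounded by $C$.

Apply Corollary 2.2(b) to $(F,U/\sqrt s)/(C\sqrt{J+1})$, with the norm $\|\cdot\|_\circ$ on the first component. We obtain a centered Gaussian pair $(G^F,G^U)$ with the covariance of $(F,U)$ and
$$\langle g,F-G^F\rangle\prec s\|g\|_*,\qquad U-G^U\prec s^{3/2}.\tag{20}$$

Set
$$G_k:=\frac{G_k^F}{T\Delta},\qquad G_\eta:=\frac1T\Big(G^U-\sum_kG_k^F\Lambda\Big).$$
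By block inversion of $\Gamma$, the same linear map sends $(F,U)$ to $T^{-1}\sum_tu_tZ_t^\top\Gamma^{-1}$. Hence $\operatorname{vec}\mathbf G\sim\mathcal N(0,S^2)$.

Both assertions now follow from (18) and (20). For the intercept, note that a bounded constant sequence on $\{1,\dots,p\}$ satisfies $\|g\|_*\le C\sqrt{s+J}$, by (1). ∎

### A.4 Proof of Proposition 4.1

Extend $H$ by zero to negative arguments. The covariance density satisfies the Wiener–Hopf equation
$$\varrho=H\operatorname{diag}\Lambda+H*\varrho\qquad\text{almost everywhere on }(0,\infty);$$
see Hawkes (1971). Define
$$\bar H:=H*\Delta^{-1}\operatorname{tri}(\cdot/\Delta),\qquad H^{\mathrm{lin}}(v):=\sum_{l=1}^p\bar H_l\operatorname{tri}(v/\Delta-l).$$
By (12), for $1\le k\le p$,
$$\frac{\rho_k}\Delta=\bar H_k\operatorname{diag}\Lambda+(\bar H*\varrho)(k\Delta),\qquad\sum_{l=1}^p\bar H_l\gamma_{k-l}=\bar H_k\operatorname{diag}\Lambda+(H^{\mathrm{lin}}*\varrho)(k\Delta).$$
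So, by the normal equations, the errors $e_k:=H_k^*-\bar H_k$ satisfy
$$(eR)_k=\big((\bar H-H^{\mathrm{lin}})*\varrho\big)(k\Delta).$$

The function $\bar H-H^{\mathrm{lin}}$ is bounded and vanishes below $-\Delta$. At $v\in[\Delta,s]$, its norm is at most the oscillation of $H$ on $[v-2\Delta,v+2\Delta]$. Hence its $L^1$-norm on $(-\infty,s]$ is at most $C\Delta$. Above $s$, it is bounded by $2\varepsilon(s)$.

Since $\varrho$ is bounded and integrable, $|eR|_\infty\le C(\Delta+\varepsilon(s))$. Now apply (14), using $\sqrt\Delta\,|eR|_2\le\sqrt s\,|eR|_\infty$. ∎

### A.5 Covariances of pair counts

For a cell $\alpha=(i,j,\mathcal B)$ as in Section 4.3, let $F_\alpha:=\sum_{k\in\mathcal B}(F_k)_{ij}$. Let $Q_\alpha$ be the centered version of $\sum_{k\in\mathcal B}\sum_tY_{t,i}Y_{t-k,j}$.

**Lemma A.1.** *Assume (H) with bounded $H$, and let $\tau\le1$. Uniformly over cells,*
$$\mathbb EP_\alpha\asymp T\tau,\qquad\operatorname{Cov}(Q_\alpha,Q_{\alpha'})=1_{\alpha=\alpha'}\mathbb EP_\alpha+O(T\tau^2),$$
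$$\operatorname{Var}P_\alpha\le CT\tau,\qquad\operatorname{Var}(F_\alpha-Q_\alpha/\Lambda_j)\le CsT\tau^2 .$$

*Proof.* First let $r=1$, and write $\alpha=(i,j,k)$. Then
$$\mathbb EP_\alpha=T\Delta\Lambda_i\Lambda_j+T(\rho_k)_{ij}\asymp T\Delta .$$
Decompose $Q_\alpha$ as in Appendix A.2. The $I_2$-parts contribute to the covariance the amount
$$\Delta^2\sum_{t,t'}\Big((\gamma_{t-t'})_{ii'}(\gamma_{t-t'-k+k'})_{jj'}+(\gamma_{t-t'+k'})_{ij'}(\gamma_{t-t'-k})_{ji'}\Big)=1_{\alpha=\alpha'}T\Delta\Lambda_i\Lambda_j+O(T\Delta^2).$$
Here we used $k,k'\ge1$, $|\rho|_\infty\le C\Delta$ and $\sum_l|\rho_l|\le C$.

The kernel of the $I_1$-part counts the ordered pairs within one family that contribute to $P_\alpha$. In the integral of the product of two such kernels, identical pairs contribute $1_{\alpha=\alpha'}T(\rho_k)_{ij}$. Reversed pairs cannot occur, because $k,k'\ge1$.

Any other two pairs are joined by different paths in the genealogy. One of the paths thus contains an edge that is absent from the other. Condition on all delays except the one on that edge. Since the delay densities are bounded, the two lag constraints hold together with probability at most $C\Delta^2$. There are at most $\chi^4$ choices of pairs and at most $n-p$ admissible translates. The total contribution is $O(T\Delta^2)$. This proves the covariance formula.

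Let $e$ be the unit sequence at $(i,j,k)$, and write $eR^{-1}=e/\Lambda_j+f'$. Then $f'R=-(e*\rho)/\Lambda_j$ on $\{1,\dots,p\}$. By (14), both $f'$ and $A$ have $|\cdot|_\infty$-norm at most $C\Delta$ and $|\cdot|_2$-norm at most $C\sqrt\Delta$. By (19), the quadratic form $F_\alpha-Q_\alpha/\Lambda_j$ therefore has coefficients of size $O(\Delta)$. Corollary 2.2(a) bounds its variance by $CsT\Delta^2$.

For general $r$, sum these estimates over the lags in the blocks. Finally, $P_\alpha-\mathbb EP_\alpha-Q_\alpha$ is a linear form in $Y$ with coefficients $O(\tau)$. By (11), its variance is $O(T\tau^2)$. This gives the bound on $\operatorname{Var}P_\alpha$. ∎

### A.6 Proof of Theorem 4.3

Take $r=1$, so that $M=d^2p$. The assumptions imply $T\to\infty$, $M\to\infty$ and $s^2L=o(M)$.

**The estimator takes few values.** It is a function of the following integer statistics:

1. the pair counts $(P_\alpha)$;
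2. the sums $\sum_tX_t$ and $\sum_tX_tX_t^\top$;
3. the first $p$ and the last $p$ bin counts.

Indeed, each nonconstant entry of the design differs from a statistic in the first two groups by terms that involve only the third.

By Lemma A.1 and Markov's inequality, with probability at least $1-\epsilon/4$ the first group lies in a fixed ball of radius $C_\epsilon\sqrt{MT\Delta}$. Since $T\Delta\ge1$, this ball contains at most $(C'_\epsilon\sqrt{T\Delta})^M$ integer points.

With probability tending to one, the entries of the second group are at most $T^2$, and the entries of the third group sum to at most $M$. This leaves at most $e^{CM}$ possibilities for these two groups.

Eventually, therefore, $\Theta$ lies with probability at least $1-\epsilon/2$ in a deterministic set of at most $(C''_\epsilon\sqrt{T\Delta})^M$ points.

**The Gaussian vector is spread out.** The vector $G^F:=T\Delta(G_k)_{k\le p}$ has covariance $\operatorname{Cov}F$. By Lemma A.1, the covariance of $(Q_\alpha/\Lambda_j)$ is a diagonal matrix with entries at least $cT\Delta$, plus a matrix of Frobenius norm at most $CsT\Delta$. The covariance of $(F_\alpha-Q_\alpha/\Lambda_j)$ has trace at most $Cs^2T\Delta$.

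Each of the last two matrices has at most $Cs^2$ eigenvalues of modulus larger than $cT\Delta/8$. Hence $\operatorname{Cov}F\ge c'T\Delta$ on a subspace of dimension $M'\ge M-Cs^2\ge M/2$.

Project onto this subspace, and bound the Gaussian density by its maximum. For every $x$,
$$\mathbb P\big[|G^F-x|_2\le c_0\sqrt p\,\big]\le\big(Cc_0/\sqrt{T\Delta}\big)^{M'}.$$

**Conclusion.** For $Cc_0\le1$, a union bound gives
$$\mathbb P\big[|\Theta-G^F|_2\le c_0\sqrt p\,\big]\le\frac\epsilon2+(C''_\epsilon)^M(T\Delta)^{Cs^2}(Cc_0)^{M/2}.$$
Since $s^2\log(T\Delta)=o(M)$, the last term tends to zero when $c_0$ is small enough. ∎

### A.7 Proof of Theorem 4.4

For large $b$, the assumption eventually implies $\tau\le1$ and the hypothesis of Theorem 3.3. With $G^F$ from (20), put
$$\tilde G_\alpha:=\frac{\Lambda_j}{\sqrt{\mathbb EP_\alpha}}\sum_{k\in\mathcal B}(G_k^F)_{ij}.$$
By Lemma A.1, the covariance matrix of $\tilde G$ differs from the identity by at most $\vartheta:=C\sqrt{s\tau}$ in each entry.

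Corollary 3.4 gives
$$\max_\alpha\Big|\frac{\Lambda_jT\tau}{\sqrt{\mathbb EP_\alpha}}\big(\hat H_\alpha-H_\alpha^*\big)-\tilde G_\alpha\Big|\prec\frac s{\sqrt{T\tau}} .$$
Corollary 2.2(a) and Lemma A.1 give
$$\max_\alpha\Big|\frac{P_\alpha}{\mathbb EP_\alpha}-1\Big|+\max_j\Big|\frac{\sum_tX_{t,j}}{T\Lambda_j}-1\Big|\prec\frac1{\sqrt{T\tau}} .$$
Also, $\max_\alpha|\tilde G_\alpha|=O_{\mathbb P}(\sqrt L)$. For large $b$, we conclude that
$$\max_\alpha\frac{|\hat H_\alpha-H_\alpha^*|}{\widehat{\mathrm{se}}_\alpha}=\max_\alpha|\tilde G_\alpha|+o_{\mathbb P}(L^{-1/2}).\tag{21}$$

We now use Theorem 2 of Chernozhukov, Chetverikov and Kato (2015). It concerns two centered Gaussian vectors in $\mathbb R^q$, $q\ge2$, one of which has unit variances. If their covariances differ entrywise by at most $\vartheta$, then the Kolmogorov distance between their maxima is at most $C\vartheta^{1/3}(1\vee\log(q/\vartheta))^{2/3}$.

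Apply this to $(\tilde G,-\tilde G)$ and to the corresponding vector built from $M$ independent standard normal variables. Since $\vartheta L^2\to0$, the distribution function of $\max_\alpha|\tilde G_\alpha|$ is uniformly close to $(2\Phi(x)-1)^M$. The derivative of this function is at most $C\sqrt L$, so the error in (21) is negligible. ∎
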